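# Robust Server Placement for Edge Computing: A $k^{1/4+\varepsilon}$-Approximation and a Conditional Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Robust Server Placement (RSP), $S$ edge servers are placed under a budget so as to maximize the workload that can still be served after the worst $k\ge 1$ of them fail. Qu et al. introduced the problem and stated an approximation ratio whose worst-case order is $1/\min\{k,S-k\}$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $\max\{\Omega(k^{-1/4-\varepsilon}),\,1/(2(S-k))\}$. It handles heterogeneous capacities, costs and bandwidths, never exceeds the budget, and needs no curvature assumption. The main step reduces the max-min problem to Minimum $k$-Union with a loss of only $O(\log^3(k+1))$. Assuming the hypergraph Dense versus Random conjecture, we also prove that no bounded-error polynomial-time algorithm achieves ratio $\Omega(k^{-1/4+\varepsilon})$. Under that conjecture, $1/4$ is therefore the optimal exponent for RSP.

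**Index Terms**—Edge computing, server placement, robust submodular optimization, Minimum $k$-Union, approximation algorithms.

## 1 Introduction

Edge servers crash or become unreachable, and a placement tuned for the failure-free case may lose most of its value when this happens. Qu et al. [1] formalized the issue as Robust Server Placement (RSP). A provider assigns servers to access points within a budget, an adversary disables up to $k$ of them, and the workload is routed optimally to the survivors. The strongest ratio stated in [1, Theorem 4] is

$$\frac{1-\mathrm e^{-2}}{2}\,\max\Big\{1-\kappa_g,\ \frac1{S-k},\ \frac1{k+1}\Big\},\tag{1}$$

where $\kappa_g$ is the curvature of the served workload. The curvature term vanishes as soon as one useful server–location pair is redundant in the presence of all the others. For $S\ge 2k$, the loss is then linear in $k$.

Three difficulties stand in the way of a better bound. First, bandwidth limits can destroy the submodularity of the served workload. Second, evaluating a single placement already contains Minimum $k$-Union, for which only polynomial approximation factors are known. Third, a good solution may have only slightly more than $k$ servers. The usual rounding methods give up a constant fraction of the solution or of the budget, and can thus leave nothing alive.

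We first replace the workload by a maximum flow that is within a factor of two of it. We then maintain a fractional placement, round it, and attack the rounded placement with an approximate adversary. If the attack fails, the placement is certified. If it succeeds, we turn the weak set it found into a linear inequality that a near-optimal placement satisfies and that, with sufficient probability, the fractional placement violates.

The contributions are as follows.

- We show that a $\rho$-approximation for Minimum $k$-Union on at most $5k$ sets yields a randomized $O(\rho\log^3(k+1))$-approximation for RSP. With the algorithm of [8], the ratio is $\Omega(k^{-1/4-\varepsilon})$ for every fixed $\varepsilon>0$, whatever the numbers of servers and access points (Theorems 1 and 2).
- Under the hypergraph Dense versus Random conjecture, we show that the exponent $1/4$ cannot be improved by bounded-error polynomial-time algorithms (Theorem 3).
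- We give small examples showing that (1) does not hold as stated for the algorithms of [1], and that the objective is not always submodular. We use (1) only as a benchmark.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 transforms it, and Section 5 presents and analyzes the algorithm. Section 6 proves the lower bound and Section 7 concludes.

## 2 Related Works

**Robust submodular maximization:** Under a cardinality constraint, Orlin et al. [2] and Bogunovic et al. [3] obtain constant ratios when the number of removals is small relative to the solution size. For independence systems, [2] loses a factor $k+1$ relative to the non-robust problem, in time exponential in $k$. Tzoumas et al. [4] prove a bound of the form (1) for a matroid, and [1] adapts their method. Work on robust summaries [5], [6] chooses the final solution after seeing the deletions, which RSP does not allow.

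**The adversary's problem:** With only a value oracle, minimizing a monotone submodular function over sets of prescribed size is hard to approximate within $o(\sqrt{t/\log t})$ on $t$ elements [7]. For explicit set systems, Chlamtáč, Dinitz and Makarychev [8] achieve $O(t^{1/4+\varepsilon})$ and show that this is tight under their Dense versus Random conjecture. We use their algorithm as a black box. Their results concern the attack on a given family and do not say how to choose one.

**Techniques:** Several of our ingredients are classical. Submodularity of flow values is due to Megiddo [9]. Truncating contributions to hedge against $k$ losses follows Bertsimas and Sim [10]. The round-or-cut scheme goes back to Carr et al. [11]. Describing a large set by a short greedy "fingerprint" is the idea of Kleitman and Winston [12], and counting only fingerprints inside a sample is the sample-compression argument of Littlestone and Warmuth [13].

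To our knowledge, no earlier polynomial-time guarantee for RSP has a worst-case loss sublinear in $k$. The new parts here are the two reductions between choosing a placement and attacking one.

## 3 Model and Problem Statement

### 3.1 System Model

We use the model of [1]. There are $N$ access points (APs) and $S$ servers. AP $i$ generates workload $w_i$, which needs bandwidth $b_i$, and has positive uplink and downlink limits $B_i^{up}$ and $B_i^{down}$. The bit $q_{ij}$ says whether $i$ may offload to $j$. Server $s$ has capacity $d_s$ and costs $c_{js}$ at AP $j$. The budget is $C_0$. All data are nonnegative rationals.

Let $\Omega$ be the set of the $NS$ pairs $(j,s)$. For $A\subseteq\Omega$, put $D_j(A)=\sum_{s:(j,s)\in A}d_s$. The served workload $g(A)$ is the maximum of $\sum_{i,j}w_iy_{ij}$ subject to

$$0\le y_{ij}\le q_{ij},\qquad \sum_j y_{ij}\le1,\qquad b_i\sum_jy_{ij}\le B_i^{up},$$
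$$\sum_iw_iy_{ij}\le D_j(A),\qquad \sum_ib_iy_{ij}\le B_j^{down}.$$

### 3.2 Problem Statement

A placement $A\subseteq\Omega$ is *feasible* if it uses each server at most once, which is a partition matroid constraint, and its cost $c(A)$ is at most $C_0$. For $1\le k\le S-1$ and a set function $\phi$, write

$$R_\phi(A)=\min_{H\subseteq A,\ |H|\le k}\phi(A\setminus H).$$

RSP, which is problem **P1** of [1], asks for a feasible $A$ maximizing $R_g(A)$. We denote the optimum by $\mathrm{OPT}$.

**Remark 1.** Take one AP with ample workload and bandwidth, and three servers whose capacities and costs are both $2,1,1$. Let $C_0=2$ and $k=1$. Both algorithms of [1] begin with the largest server and exhaust the budget. Their robust value is $0$, while $\mathrm{OPT}=1$.

**Remark 2.** Contrary to [1, Lemma 2], $g$ need not be submodular. Take three APs with $(w_i,b_i)=(2,2),(1,2),(1,2)$ and all bandwidth limits equal to $2$. Let APs $1,2,3$ accept work from $\{1,2\}$, $\{2\}$ and $\{1,3\}$, respectively. The capacity vectors $(1,0,2)$, $(2,0,2)$, $(1,1,2)$ and $(2,1,2)$ serve $3$, $3$, $7/2$ and $4$. So an extra unit server at AP 1 gains value when a server is added at AP 2.

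## 4 Problem Transformations

Throughout, $L=\lceil\log_2(5k)\rceil+2\ge5$. For a vector $x$ and a set $T$, we write $x(T)=\sum_{e\in T}x_e$. We use four published results.

**Fact 1** ([8, Theorem 1.6 and Lemma 1.3]). Minimum $k$-Union asks, given a list of $t$ finite sets and an integer $u\le t$, for $u$ of the sets with the smallest union. For every fixed $\varepsilon>0$, it has a polynomial-time $O(t^{1/4+\varepsilon})$-approximation.

Let $\rho\ge1$ be the approximation factor of such an algorithm on lists of at most $5k$ sets. We allow the algorithm to be randomized. Repeating it and keeping the best answer makes its failure probability exponentially small.

**Fact 2** ([14]). A nonnegative monotone submodular function can be maximized under one matroid and one knapsack constraint in polynomial time with ratio $2/5$. (The ratio in [14] is $(1-\mathrm e^{-2})/2$.)

**Fact 3** ([15]). Given a point $x$ in the base polytope of a matroid, swap rounding samples in polynomial time a base $X$ with $\Pr[e\in X]=x_e$ for all $e$, and $\Pr[T\subseteq X]\le\prod_{e\in T}x_e$ for all $T$.

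**Fact 4** ([16]). Convex quadratic programs with explicit rational data can be solved exactly in polynomial time.

### 4.1 From Workload to Flow

Call $i$ a *source* if $w_i>0$. Reading division by zero as $\infty$, define

$$a_i=w_i\min\{1,B_i^{up}/b_i\},\qquad \mu_{ij}=w_iB_j^{down}/b_i .$$

Let $\Gamma_j$ be the set of sources with $q_{ij}=1$, and let $\Gamma_j(v)=\{i\in\Gamma_j:\mu_{ij}>v\}$. In the variables $z_{ij}=w_iy_{ij}\ge0$ for $i\in\Gamma_j$, the value $g(A)$ is the maximum of $\sum z_{ij}$ subject to

$$\sum_jz_{ij}\le a_i,\qquad \sum_iz_{ij}\le D_j(A),\qquad \sum_iz_{ij}/\mu_{ij}\le1 .$$

Define $f(A)$ by the same program with the last constraint replaced by

$$\sum_{i\in\Gamma_j\setminus\Gamma_j(v)}z_{ij}\le v\qquad\text{for all } j \text{ and all } v\ge0. \tag{2}$$

**Lemma 1.** *The function $f$ is monotone, submodular and computable in polynomial time, with $f(\emptyset)=0$ and $f/2\le g\le f$. Moreover,*

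$$f(A)=\min_{P,\,v}\Big[\sum_{j\notin P}D_j(A)+\sum_{j\in P}v_j+a\Big(\bigcup_{j\in P}\Gamma_j(v_j)\Big)\Big], \tag{3}$$

*where $P$ ranges over sets of APs and $v_j\ge0$ for $j\in P$.*

*Proof.* The bandwidth constraint implies (2), so $g\le f$. Conversely, take an optimal solution for $f$, and let $Z_j>0$ be the load of AP $j$. Keep the half of this load that has the largest values $\mu_{ij}$, and let $\mu^*$ be the smallest value kept. If $\mu^*=\infty$, the kept load uses no bandwidth. Otherwise the discarded half has $\mu_{ij}\le\mu^*$, so (2) gives $Z_j/2\le\mu^*$. The kept load therefore satisfies $\sum_i z_{ij}/\mu_{ij}\le Z_j/(2\mu^*)\le1$. Doing this at every AP gives $g\ge f/2$.

Next we express $f$ as a maximum flow.

- A root feeds each source $i$ through an arc of capacity $a_i$.
- AP $j$ has a path with one node for each distinct finite value $\mu_{ij}$, $i\in\Gamma_j$, in increasing order, followed by a *hub*. The arc leaving the node of value $v$ has capacity $v$.
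- Source $i\in\Gamma_j$ has an uncapacitated arc to the node of value $\mu_{ij}$, or to the hub if $\mu_{ij}=\infty$.
- Each $(j,s)\in A$ gives an arc of capacity $d_s$ from hub $j$ to the sink.

The paths enforce exactly (2), so the maximum flow equals $f(A)$. Monotonicity, $f(\emptyset)=0$ and computability follow.

If $W$ is the sink side of a cut, the pair $(j,s)$ contributes $d_s\mathbf 1[\text{hub } j\notin W]\,\mathbf 1[(j,s)\in A]$ to its capacity. The cut capacity is thus jointly submodular in $(W,A)$. Minimizing over $W$ preserves submodularity in $A$.

For any $(P,v)$, each variable $z_{ij}$ has $j\notin P$, or is counted in (2) with $v=v_j$, or has $i$ in the union in (3). This proves "$\le$" in (3). For the converse, take a minimum cut and let $P$ contain the APs whose hubs lie on the sink side. For $j\in P$, let $v_j$ be the largest value on path $j$ that lies on the root side, or $0$ if there is none. The cut pays $v_j$ on this path, and all sources in $\Gamma_j(v_j)$ lie on the sink side. Hence the cut pays every term of (3). ∎

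Let $V^*$ be the maximum of $R_f$ over feasible placements. By Lemma 1, $V^*\ge\mathrm{OPT}$ and $R_g\ge R_f/2$.

### 4.2 Structure of Good Placements

The first candidate solution adapts the largest-singletons rule noted in [2]. Let $\sigma$ be the maximum of $\min_{e\in A}f(\{e\})$ over feasible sets $A$ of size $k+1$, and let $A_0$ attain it. If no such set exists, put $\sigma=0$ and $A_0=\emptyset$.

**Lemma 2.** *$A_0$ can be found in polynomial time, and $\sigma\le R_f(A_0)\le V^*\le(S-k)\sigma$.*

*Proof.* Try each singleton value as a threshold. Give every server its cheapest location meeting the threshold, if it has one, and test whether the $k+1$ cheapest of these pairs fit the budget. This finds $A_0$.

One element of $A_0$ always survives, so $R_f(A_0)\ge\sigma$. Now remove from any feasible set its $k$ elements of largest singleton value. At most $S-k$ elements remain, each of value at most $\sigma$. Subadditivity gives the last inequality. ∎

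For $\tau>0$, let $f^\tau$ be the function $f$ of the instance with capacities $\min\{d_s,\tau\}$. It is monotone and submodular by Lemma 1. Exchanging the order of minimization in (3) gives

$$f^\tau(A)=\min_{H\subseteq A}\big[f(A\setminus H)+\tau|H|\big],\qquad\text{and hence}\qquad R_f(A)\ge f^\tau(A)-k\tau. \tag{4}$$

**Lemma 3.** *Let $0<V\le V^*$ and $\tau=V/(10k)$. At least one of the following holds.*

*(a) Some feasible set $A$ has $f^\tau(A)\ge V/2$.*

*(b) There are an integer $1\le m\le4k$ and a feasible set $O$ of size $k+m$ such that, with $\lambda=V/(2Lm)$,*

$$f(T)\ge\lambda|T|\qquad\text{for all }T\subseteq O\text{ with }|T|\le m. \tag{5}$$

*Proof.* Let $A^*$ attain $V^*$, and suppose (a) fails. By (4), some $H\subseteq A^*$ has $f(A^*\setminus H)+\tau|H|<V/2$. In particular $|H|<5k$. For $H'\subseteq H$ with $|H'|\le k$, subadditivity gives

$$f(H\setminus H')\ge f(A^*\setminus H')-f(A^*\setminus H)>V/2 .$$

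So $m_0=|H|-k$ lies between $1$ and $4k$, and every $m_0$-element subset of $H$ has value above $V/2$.

Let $\eta(u)=\sum_{i=1}^u1/i$, so that $\eta(m_0)\le L$. Among the sets $Z\subseteq H$ with $|Z|\le m_0$, choose one minimizing

$$f(Z)+\frac V{2L}\,\eta(m_0-|Z|).$$

The empty set scores at most $V/2$, so $|Z|<m_0$. Put $m=m_0-|Z|$ and $O=H\setminus Z$. Then $O$ is feasible and has size $k+m$. For $T\subseteq O$ with $|T|\le m$, comparing $Z$ with $Z\cup T$ gives

$$f(T)\ge f(Z\cup T)-f(Z)\ge\frac V{2L}\big(\eta(m)-\eta(m-|T|)\big)\ge\frac{V|T|}{2Lm}. \qquad ∎$$

### 4.3 Auditing a Placement

**Definition 1.** An *$\alpha$-audit* takes a set $X\subseteq\Omega$ with $|X|\le5k$, an integer $u\ge1$ and a number $\theta>0$. It either *accepts* or returns a *witness* $T\subseteq X$ with $|T|\ge u/L$ and $f(T)\le\alpha\theta$. It may accept only if every $u$-element subset of $X$ has value greater than $\theta$.

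**Lemma 4.** *There is a polynomial-time $4\rho$-audit. Its witnesses are always valid, and it accepts wrongly only if a call to the Minimum $k$-Union algorithm fails.*

*Proof.* We define $L$ weighted coverage functions $\phi_0,\dots,\phi_{L-1}$ on $X$.

- For $0\le l\le L-2$, put $\beta_l=2^l\theta/(5k)$. In $\phi_l$, the element $(j,s)$ covers the sources in $\Gamma_j(\beta_l)$, with weights $a_i$. It also covers one item of weight $\beta_l$ that belongs to AP $j$.
- In $\phi_{L-1}$, the element $(j,s)$ covers only a private item of weight $d_s$.

Each $\phi_l(T)$ is a value of the bracket in (3) for $A=T$, so $f\le\phi_l$.

Suppose $T\subseteq X$ has $|T|=u$ and $f(T)\le\theta$. Take a minimizer $(P,v)$ in (3). We may assume that $P$ contains only APs used by $T$, so $|P|\le5k$. Every $v_j$ is at most $\theta\le\beta_{L-2}$, and we round it up to the next grid value $\beta_l$. The new value is at most $2v_j+\theta/(5k)$, and $\Gamma_j(v_j)$ can only shrink. The bracket is therefore now at most $3\theta$.

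Label each $(j,s)\in T$ with the grid index of $v_j$ if $j\in P$, and with $L-1$ otherwise. For some $l$, at least $u'=\lceil u/L\rceil$ elements carry label $l$. Their $\phi_l$-value is at most $3\theta$.

The audit does the following for every $l$. It discards the elements with $\phi_l(\{e\})>3\theta$. Let $I$ be the total number of items of $\phi_l$. Each item that is still covered has some weight $\omega\le3\theta$, and is replaced by $\lceil\omega I/\theta\rceil$ unweighted copies. If at least $u'$ elements remain, the audit runs the Minimum $k$-Union algorithm to select $u'$ of them. It returns any selection of $f$-value at most $4\rho\theta$, and accepts if no $l$ produces one.

For the index $l$ found above, some selection covers at most $3I+I$ copies. The algorithm's selection then covers at most $4\rho I$ copies. Its $\phi_l$-value, and hence its $f$-value, is at most $4\rho\theta$. ∎

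## 5 Solution

### 5.1 Algorithm

Put $\alpha=4\rho$. Given a guess $(V,m)$ with $4L^2\le m\le4k$, define

$$r=k+m,\qquad \lambda=\frac V{2Lm},\qquad \ell=\Big\lfloor\frac m{4L^2}\Big\rfloor,\qquad \theta=\frac{\lambda\ell}{2\alpha}.$$

For $J\subseteq\Omega$, define

$$\mathrm{cl}(J)=\{e\in\Omega: f(J\cup\{e\})-f(J)\le\lambda/2\}.$$

**Algorithm 1: Robust placement**

1. Compute $A_0$ and $\sigma$. If $\sigma=0$, return $\emptyset$. Otherwise record $A_0$ with score $\sigma$.
2. For each $V=2^i\sigma$ with $0\le i\le\log_2S$:
   - (i) With $\tau=V/(10k)$, apply Fact 2 to $f^\tau$. Record the result $A$ with score $f^\tau(A)-k\tau$.
   - (ii) For each integer $m$ with $4L^2\le m\le4k$, run Algorithm 2. If it returns a set, record that set with score $\theta$.
3. Return a recorded set of largest score.

**Algorithm 2: Round or cut, for the guess $(V,m)$**

1. Let $Q=\{x\in\mathbb R_{\ge0}^\Omega:\ \sum_jx_{js}\le1\ \forall s,\ \ x(\Omega)=r,\ \ \sum_{j,s} c_{js}x_{js}\le C_0\}$.
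2. If $Q$ is empty, stop. Otherwise let $x$ be its point of minimum Euclidean norm.
3. Perform up to $10r|\Omega|$ independent trials:
   - (i) Sample a set $X$ of size $r$ from $x$ by swap rounding. Delete a most expensive element to obtain $X'$. If $c(X')>C_0$, end the trial.
   - (ii) Audit $(X',m-1,\theta)$. If the audit accepts, return $X'$. Otherwise let $T$ be the witness.
   - (iii) Start with $J=\emptyset$. While $T\not\subseteq\mathrm{cl}(J)$, add an element of $T\setminus\mathrm{cl}(J)$ to $J$.
   - (iv) If $x(\mathrm{cl}(J))\ge\ell+1$, add to $Q$ the *cut* requiring total mass at most $\ell$ on $\mathrm{cl}(J)$, and go to Step 2.
4. If no trial returned a set or added a cut, give up.

#### 5.1.1 Key Idea

Forbidding the witness $T$ itself would achieve little, because $x$ may put almost no mass on the particular elements that were sampled. The set $\mathrm{cl}(J)$ extends the witness to all of $\Omega$. It cannot contain many elements of the set $O$ of Lemma 3. It is also determined by a few sampled elements, yet contains many other sampled elements. This is unlikely unless $x$ gives it substantial mass.

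#### 5.1.2 Description of the Steps

Steps 1 and 2(i) of Algorithm 1 handle the easy outcomes of Lemma 3, namely case (b) with small $m$ and case (a). Algorithm 2 handles the rest. Its polytope $Q$ lies in the base polytope of the server matroid truncated to rank $r$, so Fact 3 applies. Deleting one element in Step 3(i) is the only concession made to the budget.

Every recorded set is feasible. Unless an audit accepts wrongly, its score is a lower bound on its value $R_f$. This follows from Lemma 2, from (4), and from the fact that at least $m-1$ elements of $X'$ survive $k$ failures.

### 5.2 Performance Analysis

**Theorem 1.** *For every RSP instance with $1\le k\le S-1$, Algorithm 1 returns a feasible placement $A$. With probability at least $1-2^{-NS}$,*

$$R_g(A)\ \ge\ \max\Big\{\frac1{512\,\rho L^3},\ \frac1{2(S-k)}\Big\}\cdot\mathrm{OPT}.$$

*With the algorithm of Fact 1, the first term is $\Omega(k^{-1/4-\varepsilon})$ for any fixed $\varepsilon>0$. The hidden constant depends only on $\varepsilon$.*

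We first prove three lemmas about Algorithm 2. The set $J$ built in Step 3(iii) satisfies

$$J\subseteq T\subseteq\mathrm{cl}(J),\qquad f(J)\le f(T)\le\lambda\ell/2,\qquad |J|\le\ell. \tag{6}$$

The last bound holds because each insertion raises $f(J)$ by more than $\lambda/2$.

**Lemma 5.** *If a feasible set $O$ of size $r$ satisfies (5), its indicator vector stays in $Q$ throughout Algorithm 2.*

*Proof.* The vector lies in the initial polytope. Suppose it violates the cut for $J$. Then some $U\subseteq O\cap\mathrm{cl}(J)$ has $\ell+1\le m$ elements. By (5), submodularity and (6),

$$\lambda(\ell+1)\le f(U)\le f(J)+\frac\lambda2|U|\le\frac{\lambda\ell}2+\frac{\lambda(\ell+1)}2,$$

which is impossible. ∎

**Lemma 6.** *For any $x\in Q$, a trial returns a set or adds a cut with probability at least $1/(2r)$.*

*Proof.* We have $c(X')\le(1-1/r)c(X)$ and $\mathbb E[c(X)]\le C_0$. By Markov's inequality, $\Pr[c(X')\le C_0]\ge1/r$. (If $C_0=0$, then $c(X)=0$ almost surely.)

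Put $\nu=3\ell L$. Call $X$ *unlucky* if it contains disjoint sets $J$ and $U$ with

$$|J|\le\ell,\qquad x(\mathrm{cl}(J))<\ell+1,\qquad U\subseteq\mathrm{cl}(J),\qquad |U|=\nu .$$

For any set $Y$, the sum of $\prod_{e\in U}x_e$ over the $i$-element subsets $U$ of $Y$ is at most $x(Y)^i/i!$. We take a union bound over all pairs $(J,U)$ in $\Omega$ with the displayed properties. Fact 3 and $\ell+1\le2\ell$ give

$$\Pr[X\text{ unlucky}]\le\Big(\sum_{i=0}^{\ell}\frac{r^i}{i!}\Big)\frac{(2\ell)^\nu}{\nu!}\le\mathrm e\,r^\ell\Big(\frac{2\mathrm e}{3L}\Big)^{3\ell L}.$$

Since $L\ge5$, we have $2\mathrm e/(3L)<1/2$. Also $2^L\ge20k\ge4r$. The probability is therefore at most $\mathrm e\,r^\ell(4r)^{-3\ell}\le1/(2r)$.

So with probability at least $1/(2r)$, the set $X'$ is within budget and $X$ is not unlucky. Assume this, and suppose that the audit returns a witness $T$. Then

$$|T\setminus J|\ge\frac{m-1}L-\ell\ge4\ell L-1-\ell\ge\nu .$$

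By (6), and because $X$ is not unlucky, we must have $x(\mathrm{cl}(J))\ge\ell+1$. A cut is added. ∎

**Lemma 7.** *Algorithm 2 executes Step 3 at most $r|\Omega|+1$ times.*

*Proof.* Let $x$ and $x'$ be consecutive minimum-norm points. The point $x'$ lies in the convex set on which $x$ has minimum norm, so $\langle x,x'-x\rangle\ge0$. The new cut gives $x(\mathrm{cl}(J))-x'(\mathrm{cl}(J))\ge1$, and Cauchy–Schwarz yields $\|x'-x\|^2\ge1/|\Omega|$. Thus $\|x'\|^2\ge\|x\|^2+1/|\Omega|$. Every point of $Q$ has squared norm at most $r$, which proves the bound. ∎

*Proof of Theorem 1.* If $\sigma=0$, then $\mathrm{OPT}=0$ by Lemma 2, so assume $\sigma>0$. There are polynomially many audits. We amplify them so that the probability of any wrong acceptance is at most $2^{-|\Omega|-1}$. Outside this event, all scores are valid lower bounds.

By Lemma 2, the score of $A_0$ is at least $V^*/(S-k)$, and one of the guesses satisfies $V^*/2<V\le V^*$. Apply Lemma 3 to this $V$.

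- In case (a), Step 2(i) records a score of at least $\frac25\cdot\frac V2-\frac V{10}=\frac V{10}$.
- In case (b) with $m<4L^2$, the set $O$ contains $k+1$ elements of singleton value at least $\lambda$. Hence $\sigma\ge\lambda\ge V/(8L^3)$.
- In case (b) with $m\ge4L^2$, consider Algorithm 2 for the guess $(V,m)$. By Lemma 5, $Q$ never becomes empty. By Lemmas 6 and 7 and $r\le S\le|\Omega|$, it gives up with probability at most $(r|\Omega|+1)\mathrm e^{-5|\Omega|}\le2^{-|\Omega|-1}$. Otherwise it returns a set. Since $\ell\ge m/(8L^2)$, the score of that set is $\theta\ge V/(32\alpha L^3)$.

In every case, the best score is at least $V^*/(64\alpha L^3)=V^*/(256\rho L^3)$. The stated inequality follows from $R_g\ge R_f/2$ and $V^*\ge\mathrm{OPT}$. For the last claim, use Fact 1 with $\varepsilon/2$ and note that $L^3=O(k^{\varepsilon/2})$. ∎

**Remark 3.** The second term of Theorem 1 exceeds the corresponding term of (1) for all $S$ and $k$. The first term improves on $1/(k+1)$ by a factor of order $k^{3/4-\varepsilon}$. This gain is asymptotic, and the constants have not been optimized. We do not prove a curvature term.

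**Theorem 2.** *For fixed $\varepsilon$, Algorithm 1 runs in time polynomial in the input length.*

*Proof.* It makes $O(\log S)$ calls to Fact 2 and $O(k\log S)$ calls to Algorithm 2. By Lemma 7, each call to Algorithm 2 solves $O(k|\Omega|)$ quadratic programs and performs $O(k^2|\Omega|^2)$ trials. All cuts have $0/1$ coefficients and right-hand side $\ell$, so the programs have polynomial size and Fact 4 applies. Each trial takes polynomial time by Fact 3 and Lemmas 1 and 4. ∎

## 6 A Matching Conditional Lower Bound

Let $\mathcal G_{n,\Delta}$ be the random $\Delta$-uniform hypergraph on $n$ vertices in which each hyperedge is present independently with probability $n^{2-\Delta}$.

**Hypothesis 1.** For every fixed $\Delta\ge3$ and $\gamma\in(0,1/4)$, no randomized polynomial-time test does both of the following with probability $1-o(1)$:

- it answers "random" on $\mathcal G_{n,\Delta}$;
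- it answers "dense" on every $\Delta$-uniform hypergraph in which some $\lceil\sqrt n\rceil$ vertices contain at least $n^{1-\gamma}$ hyperedges.

This is implied by the hypergraph Dense versus Random conjecture [8, Conjecture 1.5], with log-density $1$, subgraph size $\sqrt n$, and planted log-density between $1-2\gamma$ and $1$.

Hardness of evaluating a placement does not by itself make a good placement hard to find. We show that an algorithm for RSP can be used as a filter that repeatedly discards hyperedges outside the dense part.

**Theorem 3.** *Assume Hypothesis 1, and fix $\varepsilon,c>0$. No randomized polynomial-time algorithm returns, on every RSP instance and with probability at least $2/3$, a feasible $A$ with $R_g(A)\ge c\,k^{-1/4+\varepsilon}\,\mathrm{OPT}$. This holds even with equal server capacities and no bandwidth demands. The hard instances use location-dependent costs.*

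*Proof.* Suppose such an algorithm exists. We may assume $\varepsilon<1/8$. Set

$$\gamma=\varepsilon/2,\qquad\Delta=\lceil1/\gamma\rceil,\qquad M=\lceil n^{1-\gamma}\rceil,\qquad W=\lceil n^{1-2\gamma}\rceil,\qquad u=2W,$$

and let $n$ be large.

*The instances.* For a list $P$ of at least $M/2$ hyperedges, put $r=\lfloor4|P|/5\rfloor$, $C_0=r$ and $k=r-u\ge1$. Create an AP of workload $1$ for each vertex and an AP of workload $0$ for each entry of $P$. A vertex may offload exactly to the entries that contain it, and all $b_i$ are $0$. Each entry has its own server of capacity $\Delta$, which costs $1$ at that entry's AP and $r+1$ elsewhere. The feasible placements are then the sublists of at most $r$ entries, and $g$ counts the vertices they cover.

*The test.* Given a hypergraph, draw nine independent *fresh* samples of $\mathcal G_{n,\Delta}$. Let $P$ list the hyperedges of all ten hypergraphs with multiplicity, in lexicographic order with ties broken at random. While $|P|\ge M/2$, perform the following round.

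1. Run the algorithm $K=\lceil\log^2n\rceil$ times on the instance for $P$.
2. Replace any infeasible output by $\emptyset$, and pad each output to exactly $r$ entries. Padding cannot lower $R_g$.
3. Delete from $P$ every entry that occurs in at least $K/2$ outputs.

If a fraction $\delta$ of the entries is deleted, then $r\le\delta|P|+(1-\delta)|P|/2$, so $\delta\ge1/2$. There are therefore $O(\log n)$ rounds. Answer "dense" if, at the start of some round, more than one fifth of $P$ comes from the input. Otherwise answer "random".

*Random input.* Condition on the initial list, without the origins of its entries, and on the algorithm's coins. This determines the list in every round. By symmetry among the ten hypergraphs, each entry comes from the input with probability $1/10$. Distinct hyperedges behave independently, and each contributes at most one input entry. By Hoeffding's inequality, a given round triggers "dense" with probability at most $\exp(-|P|/50)\le\exp(-M/100)$. The test thus answers "random" with probability $1-o(1)$.

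*Dense input.* We first record two properties of the fresh samples. With probability $1-o(1)$, there are at most $4n^2$ fresh entries, since their expected number is at most $9n^2/\Delta!$. With probability $1-o(1)$, every $u$ fresh entries also cover more than $W$ vertices. Indeed, the number of fresh entries inside a fixed set of $W$ vertices is a sum of independent indicators with mean at most

$$9\binom W\Delta n^{2-\Delta}\le9\,\frac{2^\Delta}{\Delta!}\,n^{2-2\gamma\Delta}\le12 .$$

A union bound over these vertex sets gives failure probability at most $n^W(12\mathrm e/u)^{2W}$, which is $o(1)$ because $u\ge n^{7/8}$.

Call a run *successful* if it meets the approximation guarantee. By Hoeffding's inequality, with probability $1-o(1)$ at least $3K/5$ runs succeed in every round. Assume these three events, and suppose that the test answers "random".

In every round, at least four fifths of $P$ is then fresh. Choosing $r$ fresh entries shows that $\mathrm{OPT}>W$, and we also have $k\le|P|\le5n^2$. Every successful output therefore has robust value at least

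$$c\,(5n^2)^{-1/4+\varepsilon}\,W=\Omega(n^{1/2+\varepsilon})>\lceil\sqrt n\rceil .$$

Fix a set $D$ of $M$ input entries inside $\lceil\sqrt n\rceil$ vertices. A successful output contains fewer than $u$ entries of $D$. Otherwise the adversary could keep $u$ of them and remove the other $k$ entries.

A deleted entry occurs in at least $K/2-2K/5=K/10$ successful outputs. Hence each round deletes at most $10u$ entries of $D$, and all rounds together delete $O(u\log n)=o(M)$ of them. More than $M/2$ entries remain at the end, which contradicts the stopping rule.

The test therefore answers "dense" with probability $1-o(1)$, contradicting Hypothesis 1. ∎

## 7 Conclusion

For every fixed $\varepsilon>0$, RSP has a randomized polynomial-time approximation with ratio $\Omega(k^{-1/4-\varepsilon})$. Under the hypergraph Dense versus Random conjecture, the exponent is optimal for bounded-error algorithms. The results are theoretical, and we have not evaluated the algorithm experimentally.

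Section 7 of [1] also considers the additional rule of at most one server per AP. Our lower bound applies to that variant, since its instances obey the rule. Our algorithm does not, because Fact 3 concerns a single matroid. The optimal exponent for that variant remains open, as does derandomizing the algorithm.
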